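# Feature Robust Optimal Transport to High Accuracy in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature robust optimal transport (FROT) seeks one transport plan that is good for each of $L$ cost matrices, one per feature group. Petrovich et al. solve a smoothed version by the Frank–Wolfe algorithm, with error of order $1/(\eta t)$ after $t$ iterations, where $\eta$ is the smoothing parameter. We show that for two sets of $n$ points and any $L\le n$, a feasible plan with error $\varepsilon$ can be computed in $\widetilde O(Ln^2)$ arithmetic operations. This is the cost of polylogarithmically many Frank–Wolfe iterations. The bound is polylogarithmic in $1/\varepsilon$ and uniform in $\eta\ge0$, so it also covers the unsmoothed problem. It is optimal up to logarithmic factors. The best earlier high-accuracy bound known to us is $\widetilde O(n^2\min\{L^2,n\})$. Our algorithm is a sampled interior point method, and it applies to uncapacitated network flow problems with dense side constraints.

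## 1 Introduction

Optimal transport (OT) compares two point sets by moving the mass of one onto the other at least cost. In high dimensions, uninformative features can dominate this cost. Robust variants therefore let an adversary choose a subspace [2] or, in FROT [1], weights on $L$ groups of features.

Petrovich et al. replace the maximum over groups by a soft maximum $G_\eta$ and apply the Frank–Wolfe algorithm. For $n\times m$ cost matrices $C_1,\dots,C_L$, their convergence theorem [1, Proposition 4] with exact subproblems reads
$$
G_\eta(\Pi^{(t)})-\min G_\eta\le\frac{4\sigma_{\max}(\Phi^\top\Phi)}{\eta(t+2)},\tag{1}
$$
where $\Phi$ collects the vectorized cost matrices. Each iteration forms a weighted sum of the $C_\ell$ in $Lnm$ operations and solves an OT problem. If $R$ is the largest absolute cost, then $R^2\le\sigma_{\max}(\Phi^\top\Phi)\le LnmR^2$.

General optimization methods already improve on (1). The table specializes them to $m=n$ and $L\le n$, omitting logarithmic factors. The four middle rows refer to the unsmoothed problem, which is a linear program (LP).

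| Method | Operations for error $\varepsilon$ |
|---|---|
| Frank–Wolfe [1] | $Ln^2\,\sigma_{\max}(\Phi^\top\Phi)/(\eta\varepsilon)$ |
| Packing LP solver [3] | $Ln^2R/\varepsilon$ |
| Cutting planes [4] with a nearly linear OT solver [5] | $L^2n^2$ |
| Sparse interior point method [6] | $Ln^{5/2}$ |
| Dense interior point method [7] | $n^3$ |
| **This paper, for every $\eta\ge0$** | $Ln^2$ |

In this paper, we remove the polynomial dependence on $1/\varepsilon$ and $1/\eta$ while keeping the running time nearly linear in the size of the cost matrices. The gain over the best high-accuracy entry is a factor $\min\{L,n/L\}$. For example, at $L=\sqrt n$ the time drops from $n^3$ to $n^{5/2}$. The improvement comes from a different algorithm; we make no new claim about the Frank–Wolfe iterates.

## 2 Background

**FROT:** Let $\mathbf a\in\mathbb R^n$ and $\mathbf b\in\mathbb R^m$ be probability vectors, and let
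$$U(\mathbf a,\mathbf b)=\{\Pi\ge0:\Pi\mathbf 1=\mathbf a,\ \Pi^\top\mathbf 1=\mathbf b\}.$$
Write $\phi_\ell(\Pi)=\langle\Pi,C_\ell\rangle$, and let $\Sigma^L$ be the probability simplex. The problem is to minimize
$$
G_\eta(\Pi)=\max_{\alpha\in\Sigma^L}\sum_\ell\big(\alpha_\ell\phi_\ell(\Pi)-\eta\alpha_\ell\log\alpha_\ell\big)\tag{2}
$$
over $U(\mathbf a,\mathbf b)$. Thus $G_\eta=\eta\log\sum_\ell\exp(\phi_\ell/\eta)$ for $\eta>0$, and $G_0=\max_\ell\phi_\ell$.

**Model and notation:** The cost matrices are the input. Time counts exact operations on real numbers, including square roots, exponentials, logarithms, and uniform or Gaussian draws. The notation $\widetilde O$ hides polylogarithmic factors in the dimensions, magnitudes, inverse accuracy and inverse failure probability. We write $X\approx_\beta Y$ for $\exp(-\beta)Y\preceq X\preceq\exp(\beta)Y$, and $\|z\|_X^2=z^\top Xz$. Unmarked norms are Euclidean or spectral. Products and functions of vectors are entrywise.

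**Tools:** We use the following known results. The randomized routines (T1)–(T4) have inverse polynomial failure probability, with any fixed exponent.

- **(T1)** [8] For a positive definite, symmetric, diagonally dominant matrix $\mathcal L$, a symmetric linear operator $\approx_\beta\mathcal L^{-1}$ can be built and applied in time $\widetilde O(\operatorname{nnz}\mathcal L)$, polylogarithmic in $1/\beta$ and the condition number.
- **(T2)** [9] For a matrix $E$ with $k$ columns, a matrix $\widetilde E$ with $\widetilde O(k/\beta^2)$ rows and $\widetilde E^\top\widetilde E\approx_\beta E^\top E$ can be computed in time $\widetilde O((\operatorname{nnz}E+k^2)/\beta^2)$.
- **(T3)** [10, Sections 9–10] For a symmetric matrix $J$, subspace iteration uses $\widetilde O(1/\beta)$ products of $J$ with blocks of $j$ vectors. It yields an orthogonal projector $Q$ of rank at most $j$ with $\|(I-Q)J\|\le(1+\beta)\sigma_{j+1}(J)$, where $\sigma_{j+1}$ is the $(j+1)$st largest singular value.
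- **(T4)** [11, Theorem 4.3] Under adaptive edge insertions and deletions in a graph on $d$ vertices, one can maintain an explicit partition of the edges into subgraphs of conductance $1/\operatorname{polylog}d$. Their vertex counts sum to $\widetilde O(d)$, and the amortized update time is $\widetilde O(1)$.
- **(T5)** [12] Products, inverses, column bases and Cholesky factors of $k\times k$ matrices can be computed in time $O(k^{2.4})$.
- **(T6)** Let $Z_e\sim\operatorname{Poi}(p_e)$ be independent. Let $W_e$ be $d_1\times d_2$ matrices with $\|W_e\|\le a$, $\|\sum p_eW_eW_e^\top\|\le v$ and $\|\sum p_eW_e^\top W_e\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum_e(Z_e-p_e)W_e\big\|>t\Big]\le(d_1+d_2)\exp\big(-t^2/(2v+at)\big).$$
This is the matrix Bernstein inequality [13], with each Poisson variable taken as a limit of binomials.
- **(T7)** [14, Lemma 7] Any $\Pi\ge0$ can be rounded in time $O(nm)$ to a member of $U(\mathbf a,\mathbf b)$ at entrywise $\ell_1$ distance at most $2(\|\Pi\mathbf 1-\mathbf a\|_1+\|\Pi^\top\mathbf 1-\mathbf b\|_1)$.

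## 3 Proposed Method

We state the guarantee for FROT and then describe the LP solver behind it. The proofs follow the references.

### 3.1 FROT in nearly linear time

**Theorem 1.** *Let $C_1,\dots,C_L\in[-R,R]^{n\times m}$, $\eta\ge0$, $0<\varepsilon\le R$ and $0<p<1$. A randomized algorithm returns $\Pi\in U(\mathbf a,\mathbf b)$ such that $G_\eta(\Pi)-\min G_\eta\le\varepsilon$ with probability at least $1-p$, in time*
$$
L\,(n+m+L)\sqrt{nm+L}\;\cdot\operatorname{polylog}\frac{2nmLR}{\varepsilon p}.
$$
*In particular, the time is $\widetilde O(Lnm)$ if $m=\Theta(n)$ and $L=O(n)$.*

The bound does not depend on $\eta$, on the smallest marginal weight, or on any nondegeneracy of the optimum. For general cost matrices it is nearly optimal.

**Proposition 2.** *Let $m=n$ be large, let the marginals be uniform, and let $\eta\ge0$ and $\varepsilon\le1/(2L)$. Suppose that an algorithm finds an $\varepsilon$-optimal plan with probability $2/3$ for all $C_1,\dots,C_L\in\{0,1\}^{n\times n}$. Then it reads $\Omega(Ln^2/\log n)$ entries in the worst case.*

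### 3.2 Optimization with side constraints

We reduce FROT to logarithmically many LPs of the following kind, with $k=2L$.

**Proposition 3.** *Let $A=[B\ \ C]\in\mathbb R^{N\times d}$ with $\sqrt N\le d\le N$. Suppose that the nonzero rows of $B$ form the oriented incidence matrix of a simple graph, and that $C$ is arbitrary with $k\ge1$ columns. Let the entries of $A,b,c$ have absolute value at most $K\ge2$, and suppose that*
$$\mathrm{OPT}=\min\{c^\top x:\ A^\top x=b,\ x\ge0,\ \|x\|_1\le K\}$$
*is finite. For $0<\delta\le1$, in time $\widetilde O(kd\sqrt N)$ and with probability at least $2/3$, one can find $x\ge0$ with*
$$\|A^\top x-b\|_1\le\delta,\qquad c^\top x\le\mathrm{OPT}+\delta.$$

**Parameters:** For a sufficiently large absolute constant $c_0$, put
$$
\Gamma=(NK/\delta)^{c_0},\quad\beta=\log^{-3}\Gamma,\quad\lambda=\log^4\Gamma,\quad\gamma=10^{-3}/\lambda,\quad\Lambda=\lceil\log^8\Gamma\rceil.
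$$

**Initial point:** Add a variable $x_0$ of cost zero and the constraint $\sum_{e=0}^Nx_e=K$. For each original constraint $j$, add penalty variables $x_{j,+}$ and $x_{j,-}$ that occur only in that constraint, with coefficients $+1$ and $-1$. Define
$$
x^\circ_e=\frac K{N+1}\quad(0\le e\le N),\qquad x^\circ_{j,\pm}=1+\max\Big\{0,\pm\Big(b_j-\sum_{e=1}^NA_{ej}x_e^\circ\Big)\Big\}.
$$
This point is feasible. Let $\Theta=\lambda(NK/\delta)^{10}$ and $\mu^\circ=\Theta K/(N+1)$, and give $x_{j,\pm}$ the cost $\mu^\circ/x^\circ_{j,\pm}$. Let the dual vector $y^\circ$ equal $-\Theta$ on the new constraint and zero elsewhere.

From here on, $A,b,c,N,d,k$ describe this extended program, with the new column counted in $C$. We still have $\sqrt N\le d\le N$. The added rows, which we call *unit rows*, are signed coordinate vectors and include every coordinate vector of $\mathbb R^d$.

For a state $(x,y,\mu)$, write
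$$
s=c-Ay,\quad v=\log(xs/\mu),\quad r=b-A^\top x,\quad M=\operatorname{diag}(x)A,\quad H=M^\top M.
$$
A *sparsifier* for $x$ is a matrix $\widetilde M$ of $\widetilde O(d)$ rescaled rows of $A$ with $\widetilde M^\top\widetilde M\approx_\beta H$. A *solver* for $x$ is a symmetric operator $P\approx_{2\beta}H^{-1}$ that can be applied in time $\widetilde O(dk)$.

**Algorithm 1 (sampled path following).**

1. Start at $(x^\circ,y^\circ,\mu^\circ)$, with a sparsifier $\widetilde M$ and a solver $P$ for $x^\circ$.
2. While $\mu>\delta/(4N)$, run a *phase*. Set $\mu\leftarrow\mu\exp(-1/\lambda)$ and $\bar s\leftarrow s$, and repeat the following step $\lceil4000\sqrt N\rceil$ times.
   - **(a)** For $j=1,\dots,\Lambda$, let $h_j=P\widetilde M^\top\omega_j$ with $\omega_j$ standard Gaussian. Define $\tau_e=2\sum_j(Mh_j)_e^2$.
   - **(b)** Draw independent $Z'_e\sim\operatorname{Poi}(\tau_e)$. Replace $\widetilde M$ by the nonzero rows $\sqrt{Z'_e/\tau_e}\,M_e$, and replace $P$ by a solver for $x$.
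   - **(c)** With $\bar v=\log(x\bar s/\mu)$, define
   $$g=-\gamma\frac{\sinh(\lambda\bar v)}{\|\cosh(\lambda\bar v)\|},\qquad h=P(M^\top g-r),\qquad\zeta=g-Mh.$$
   - **(d)** Draw independent $Z_e\sim\operatorname{Poi}(p_e)$, where
   $$p_e=\tau_e+\Lambda\Big(\frac{|g_e|}\gamma+\frac1{\sqrt N}+\frac{\sqrt N(Mh)_e^2}{\gamma^2}\Big).$$
   - **(e)** Set $y\leftarrow y-\mu h$. Where $Z_e>0$, set $x_e\leftarrow x_e(1+\zeta_eZ_e/p_e)$ and $\bar s_e\leftarrow(c-Ay)_e$.
3. Return the original coordinates of $\hat x=x\,(\mathbf 1+MH^{-1}r)$, computed to entrywise accuracy $\Gamma^{-2}$.

A step never forms a vector of length $N$. The sample $Z$ decides both which primal variables move and which stored slacks $\bar s_e$ are refreshed. Two data structures make a step cheap.

**Lemma 4 (sampling).** *Let $x\in[1/\Gamma,\Gamma]^N$ change one coordinate at a time. There is a data structure with preprocessing time $\widetilde O(Nk)$ and amortized update time $\widetilde O(k)$ that answers the following query in amortized time $\widetilde O(dk)$. Given $h$ with $\|Mh\|^2\le9\Lambda d$, it lists the nonzero values among independent variables $\operatorname{Poi}((Mh)_e^2)$.*

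*For any adaptive sequence of $N^{O(1)}$ operations, its answers can be coupled with exact samples so that, with high probability, all of them agree.*

The difficulty is cancellation. For $h=(u,\alpha)$, the vectors $Bu$ and $C\alpha$ may both be large while their sum is small, so they cannot be sampled separately. We cache past vectors $u$ and show that $\widetilde O(k)$ of them account for all such cancellation.

**Lemma 5 (linear systems).** *Let $x^{(0)},\dots,x^{(T)}\in[1/\Gamma,\Gamma]^N$, with $T\le N^{O(1)}$, be chosen adaptively and presented through sparsifiers. Assume that*

1. *$\|\log x^{(t)}-\log x^{(t-1)}\|_\infty\le\beta$;*
2. *for $1\le j\le t$, at most $j^2$ coordinates of $\log x^{(t)}-\log x^{(t-j)}$ exceed $3\beta$ in absolute value.*

*Then, with high probability, a solver for each $x^{(t)}$ can be produced online, in total time $\widetilde O((T+1)dk+k^{2.4})$.*

**Computational complexity:** There are $\widetilde O(1)$ phases of $O(\sqrt N)$ steps, and a step has amortized cost $\widetilde O(dk)$. For FROT with $L\le n=m$, this means $\widetilde O(n)$ steps of cost $\widetilde O(nL)$.

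### 3.3 Application: feature weights and robust distances

For $\eta>0$, FROT ranks the groups by $\alpha(\Pi)=\operatorname{softmax}(\phi(\Pi)/\eta)$. Let $\Pi^*$ be optimal. Since $\eta\log\alpha_\ell=\phi_\ell-G_\eta$,
$$
\eta\,\mathrm{KL}\big(\alpha(\Pi^*)\,\|\,\alpha(\Pi)\big)=G_\eta(\Pi)-G_\eta(\Pi^*)-\langle\nabla G_\eta(\Pi^*),\Pi-\Pi^*\rangle\le G_\eta(\Pi)-G_\eta(\Pi^*).
$$
Theorem 1 therefore also gives the feature weights to high accuracy, with polylogarithmic dependence on $1/\eta$. With $\eta=0$, it computes the feature robust Wasserstein distance of [1].

## 4 Related Work

**Robust and constrained OT:** Dhouib et al. [15] treat general minimax OT by a cutting-set method. Sinkhorn-type and Bregman proximal methods handle OT with linear side constraints [16, 17]. Frank–Wolfe methods can beat the rate in (1) on polytopes, using away steps [18] or open-loop steps under further assumptions [19]. Those rates involve condition numbers of the instance. Without side constraints, OT can be solved to high accuracy in time $\widetilde O(n^2)$ [5].

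**Interior point methods:** The closest work is the logarithmic-barrier method of van den Brand et al. [5], which corresponds to Proposition 3 without the block $C$. From it we take sampled primal steps with residual correction, and sampling on expanders. The hyperbolic cosine analysis of a randomized central path, and low-rank maintenance along it, go back to [20]. Sketch trees appear in [7] and recently in [21]. Jiang et al. [22] extend expander sampling to matrices with two nonzeros per row by treating one extra direction explicitly. Our additions are the cache for an arbitrary dense block in Lemma 4 and the maintenance of the dense Schur complement in Lemma 5. Together they keep the dependence on $k$ linear.

We also use Gaussian estimates of leverage scores [23], a chain of sparsifiers for initialization [24], logarithmic rebuilding [25], and successive piecewise linear approximation of separable convex functions [26]. The determinant argument for the cache resembles the rare-switching argument for linear bandits [27].

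## 5 Conclusion

For point sets of comparable size $n$ and $O(n)$ feature groups, FROT can be solved to high accuracy in nearly the time needed to read its cost matrices, with or without smoothing. The result concerns arithmetic complexity. Its logarithmic factors are large, and we have not analyzed finite precision or run experiments. For very unequal sample sizes or $L\gg n$, Theorem 1 holds but is not nearly linear.

# Supplementary Material

## Proof of Theorem 1

Rescale so that $R=1$, and write $G=G_\eta$. This function is $1$-Lipschitz in the entrywise $\ell_1$ norm. Define
$$f(z)=\max_{0\le\alpha\le1}(\alpha z-\eta\alpha\log\alpha).$$
The function $f$ is convex and $1$-Lipschitz. For $\eta>0$ it equals $\eta\exp(z/\eta-1)$ when $z\le\eta$, and $z$ otherwise. For $\eta=0$ it equals $\max\{z,0\}$. By (2), every matrix $\Pi$ and real $\theta$ satisfy
$$
G(\Pi)\le\theta+\sum_\ell f(\phi_\ell(\Pi)-\theta).\tag{3}
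$$
Substitution shows that equality holds at $\theta=G(\Pi)-\eta$.

**One round.** Let $\delta$ be the largest power of two not exceeding $\varepsilon/(4(L+12))$, and let $\mathcal D=\{0,\pm\delta,\pm2\delta,\pm4\delta,\dots,\pm4\}$. Given a feasible $\Pi$, set $\theta=G(\Pi)-\eta$ and $z_\ell=\phi_\ell(\Pi)-\theta$. Consider the LP in $\Pi'\ge0$, $t=t^+-t^-$ with $t^\pm\ge0$, and $w_{\ell\Delta}\ge0$ for $\Delta\in\mathcal D$:
$$
\begin{aligned}
\min\quad&t+\sum_{\ell,\Delta}w_{\ell\Delta}\big(f(z_\ell+\Delta)-f(z_\ell)\big)\\
\text{s.t.}\quad&\Pi'\mathbf 1=\mathbf a,\qquad-\Pi'^\top\mathbf 1=-\mathbf b,\\
&\sum_\Delta w_{\ell\Delta}=1,\qquad\phi_\ell(\Pi')-t-\sum_\Delta w_{\ell\Delta}\Delta=\phi_\ell(\Pi)\qquad(\ell=1,\dots,L).
\end{aligned}\tag{4}
$$
The marginal constraints form the incidence matrix of a bipartite graph, and there are $k=2L$ other constraints. All data have absolute value at most $4$. Padding with zero rows or isolated vertices gives $\sqrt N\le d\le N$, with $N=\widetilde O(nm+L)$ and $d=\widetilde O(n+m+L)$.

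**A good feasible point.** Define $\theta^*$ and $z^*_\ell$ in the same way from an optimal plan $\Pi^*$. Then $|\theta^*-\theta|\le2$, and $D_\ell=z_\ell^*-z_\ell$ lies in $[-4,4]$. Take $\Pi'=(\Pi+\Pi^*)/2$ and $t=(\theta^*-\theta)/2$. Feasibility requires $\sum_\Delta w_{\ell\Delta}\Delta=D_\ell/2$.

If $|D_\ell|\ge\delta$, choose $\Delta\in\mathcal D$ with $\Delta/D_\ell\in[1/2,1]$. Put weight $D_\ell/(2\Delta)$ on $\Delta$ and the rest on $0$. By convexity, the cost is at most $\frac12(f(z^*_\ell)-f(z_\ell))$.

If $|D_\ell|<\delta$, put weight $|D_\ell|/(2\delta)$ on $\delta\operatorname{sign}D_\ell$ and the rest on $0$. The cost is at most $|D_\ell|/2\le\frac12(f(z^*_\ell)-f(z_\ell))+\delta$.

This point has $\ell_1$ norm at most $L+2$. By the equality case of (3), its objective is at most $\frac12(G(\Pi^*)-G(\Pi))+L\delta$.

**Progress.** Apply Proposition 3 with $K=L+4$, and normalize each vector $w_{\ell\cdot}$ of the output to have sum one. This changes $w$ by at most $\delta$ in $\ell_1$. The objective changes by at most $4\delta$, and the last constraints of (4) then have total violation at most $5\delta$. Using (3) at $\theta+t$, the Lipschitz bound and Jensen's inequality,
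$$
G(\Pi')\le\theta+t+\sum_{\ell,\Delta}w_{\ell\Delta}f(z_\ell+\Delta)+5\delta\le\tfrac12\big(G(\Pi)+G(\Pi^*)\big)+(L+10)\delta.
$$
Rounding by (T7) adds at most $2\delta$. The new feasible plan $\Pi^+$ thus satisfies
$$G(\Pi^+)-G(\Pi^*)\le\tfrac12\big(G(\Pi)-G(\Pi^*)\big)+(L+12)\delta.$$
The plan $\mathbf a\mathbf b^\top$ has error at most $2$, so $J=\lceil\log_2(4/\varepsilon)\rceil$ rounds give error at most $\varepsilon$.

Run each round $O(\log(2J/p))$ times independently. Keep the best feasible plan, counting the current one as a candidate. Evaluating $G$ costs $O(Lnm)$. The failure probability is at most $p$, and the total time is $\widetilde O(kd\sqrt N)$. ∎

## Proof of Proposition 2

Let $q=2\log n/n$. Independently for each cell $(i,j)$, make it *blank* with probability $q$, meaning that all its $L$ costs are zero. Otherwise set one uniformly chosen cost to one and the rest to zero.

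Taking uniform $\alpha$ in (2) shows that
$$G_\eta(\Pi)\ge\eta\log L+\frac{1-(\text{mass of }\Pi\text{ on blank cells})}L.$$
By the Erdős–Rényi matching theorem, the blank cells contain a perfect matching with probability $1-o(1)$. In that case $\min G_\eta=\eta\log L$, and an $\varepsilon$-optimal plan has blank mass at least $1/2$. We may assume that the algorithm always outputs a feasible plan. Its expected blank mass is then at least $0.3$ for large $n$.

Suppose that it reads at most $Q$ entries. Call a cell *opened* once $\lceil L/2\rceil$ of its entries have been read. Given the history, an unopened cell is blank with probability at most $q/(q+(1-q)/2)\le2q$. This applies just before each opening and at termination.

At most $2Q/L$ cells are opened, so the expected number of opened blank cells is at most $4qQ/L$. Each carries mass at most $1/n$. The expected mass on unopened blank cells is at most $2q$. Hence $0.3\le2q+4qQ/(Ln)$, which gives $Q=\Omega(Ln^2/\log n)$. ∎

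## Proof of Proposition 3

We may assume that $\log\Gamma\le N$. Otherwise every polynomial in $N$ is $\widetilde O(1)$, and classical short-step path following from our initial point, followed by Step 5, suffices. Lemmas 4 and 5 hold in that case by direct computation.

"With high probability" means with failure probability $N^{-c}$ for a sufficiently large constant $c$. There are only $N^{O(1)}$ such events, so we may take a union bound over all of them. By Lemma 4, we may treat the Poisson samples as exact.

Call a state *good* if $x,s>0$ and
$$
\|v\|_\infty\le\beta,\qquad\|r\|_{H^{-1}}\le\gamma,\qquad\|v-\bar v\|_\infty\le2\gamma.\tag{5}
$$
Initially $r=0$, and each $x_es_e/\mu$ equals $1$ or $1+c_e/\Theta$ with $|c_e|\le K$. Thus $\|v\|_\infty\le1/\lambda$. The initial state is good, and the potential $\Psi=\sum_e\cosh(\lambda v_e)$ is at most $4N$.

### Step 1: Magnitudes

In a good state, $\hat x=x(\mathbf 1+MH^{-1}r)$ satisfies $A^\top\hat x=b$ and $\|\hat x/x-\mathbf 1\|\le\|r\|_{H^{-1}}\le\gamma$. So $\hat x$ is feasible, and $\hat x^\top s\le2N\mu$. Since $(\hat x-x^\circ)^\top(s-s^\circ)=0$,
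$$\hat x^\top s^\circ+s^\top x^\circ=\hat x^\top s+x^{\circ\top}s^\circ\le4N\mu^\circ.$$
Bounding individual terms and using $x_es_e\ge\mu/2$ gives
$$\frac\mu{8N\mu^\circ}\le\frac{x_e}{x^\circ_e}\le9N.$$
Throughout the algorithm $\mu\ge\delta/(8N)$. Hence $x\in[1/\Gamma,\Gamma]^N$ for large $c_0$.

### Step 2: Sparsifiers

Let $\sigma_e=M_eH^{-1}M_e^\top$, so that $0<\sigma_e\le1$ and $\sum_e\sigma_e=d$. Suppose that the pair $(\widetilde M,P)$ entering line (a) belongs to a point $x'$ with $\|\log x-\log x'\|_\infty\le\beta$. Then $h_j$ has covariance $P\widetilde M^\top\widetilde MP\approx_{7\beta}H^{-1}$. By the chi-square tail bound, with high probability,
$$
\Lambda\sigma_e\le\tau_e\le4\Lambda\sigma_e\quad\text{for all }e.\tag{6}
$$
Apply (T6) to $W_e=H^{-1/2}M_e^\top M_eH^{-1/2}/\tau_e$. Both the norm bound and the variance bound are $1/\Lambda$. Since $\beta^2\Lambda\ge\log^2\Gamma$, line (b) produces a sparsifier with $O(\Lambda d)$ rows with high probability.

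For the first sparsifier, multiply the weights $x_e^\circ$ of all non-unit rows by $\Gamma^{-1/2}$. The unit rows alone are then a sparsifier. Restore the weights in $\widetilde O(1)$ stages, by a factor of at most $\exp(\beta)$ per stage. At each stage, execute (a) and (b) by direct computation, using Lemma 5 with $T=0$. This costs $\widetilde O(Nk+k^{2.4})$.

### Step 3: The residual and the stored slacks

Consider a step from a good state, with (6) and a valid solver. Since $\|g\|\le\gamma$, we have $\|M^\top g-r\|_{H^{-1}}\le2\gamma$. This bound and the arithmetic–geometric mean inequality give
$$
\|Mh\|\le3\gamma,\quad\|\zeta\|\le4\gamma,\quad p_e\ge\Lambda\sigma_e+\frac\Lambda\gamma\big(|g_e|+|(Mh)_e|\big),\quad\sum_ep_e\le15\Lambda d.\tag{7}
$$
The update is $x^+=x(\mathbf 1+\xi)$ and $s^+=s(\mathbf 1+\chi)$, where
$$\xi_e=\zeta_eZ_e/p_e,\qquad\chi_e=\exp(-v_e)(Mh)_e.$$
Markov's inequality for $2^{Z_e}$ gives $\Pr[Z_e>2p_e+\Lambda]\le2^{-\Lambda}$. So, with high probability, $|\xi_e|\le2|\zeta_e|+\gamma\le9\gamma$ for all $e$. Positivity is then preserved, and
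$$
\|\log x^+-\log x\|_\infty\le\beta,\qquad\|\log s^+-\log s\|\le\beta.\tag{8}
$$
This gives the hypothesis of Step 2 and the first hypothesis of Lemma 5. Over $j$ steps of a phase, (8) shows that at most $j^2$ coordinates of $\log s$ change by more than $\beta$. Since $\log x=v+\log\mu-\log s$, the second hypothesis of Lemma 5 also holds along good states.

The new residual is
$$r^+=(HP-I)(M^\top g-r)-M^\top(\xi-\zeta).$$
The first term has $H^{-1}$-norm at most $6\beta\gamma$. For the second, use (T6) with $W_e=\zeta_eH^{-1/2}M_e^\top/p_e$. By (7),
$$\|W_e\|\le\gamma/\Lambda,\qquad\sum_ep_e\|W_e\|^2=\sum_e\zeta_e^2\sigma_e/p_e\le16\gamma^2/\Lambda.$$
So the second term has $H^{-1}$-norm at most $\gamma/4$ with high probability. As $H^+\approx_{2\beta}H$, the second condition in (5) is preserved.

For the third condition, fix $e$ and a starting step $t_0$. The process
$$\exp\Big(\sum_{j=t_0}^tp_e^{(j)}\Big)\,\mathbf 1\big\{Z_e^{(t_0)}=\dots=Z_e^{(t)}=0\big\}$$
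is a nonnegative martingale of mean one. It ever exceeds $\exp(\Lambda)$ with probability at most $\exp(-\Lambda)$. Thus, with high probability, $\sum_jp_e^{(j)}\le\Lambda$ over every run of steps in which a row $e$ is not sampled. Summing over the steps since the last refresh and using (7),
$$|\log s_e-\log\bar s_e|\le2\sum_j\big|(Mh)^{(j)}_e\big|\le\frac{2\gamma}\Lambda\sum_jp_e^{(j)}\le2\gamma.$$

### Step 4: The potential

Write $\mathrm{sh}=\sinh(\lambda v)$, $\mathrm{ch}=\cosh(\lambda v)$ and $\nu=\|\mathrm{ch}\|$. Then
$$\|\mathrm{sh}\|^2=\nu^2-N,\qquad\nu\ge\Psi/\sqrt N\ge\sqrt N.$$
We have $v_e^+=v_e+\log(1+\xi_e)+\log(1+\chi_e)$. When $|\xi_e|,|\chi_e|\le9\gamma$, Taylor's theorem gives
$$
\cosh(\lambda v^+_e)\le\mathrm{ch}_e+\lambda\,\mathrm{sh}_e(\xi_e+\chi_e)+3\lambda^2\,\mathrm{ch}_e(\xi_e^2+\chi_e^2).\tag{9}
$$
The right side is nonnegative for every real $\xi_e$. Its unrestricted expectation over $Z$ therefore bounds the expectation of the left side restricted to $\|\xi\|_\infty\le9\gamma$.

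Because $\lambda\|v-\bar v\|_\infty\le0.002$, we have $\|g+\gamma\,\mathrm{sh}/\nu\|\le0.01\gamma$. Also $\mathbb E\xi+\chi=g+(\exp(-v)-\mathbf 1)Mh$, and the last term has norm at most $0.01\gamma$. Hence
$$\langle\mathrm{sh},\mathbb E\xi+\chi\rangle\le-\gamma\frac{\nu^2-N}\nu+0.02\gamma\nu\le-0.98\gamma\nu+\gamma\sqrt N.$$

By (7), $\mathbb E\xi_e^2=\zeta_e^2(1+1/p_e)\le5\gamma|\zeta_e|$ and $\chi_e^2\le4\gamma|(Mh)_e|$. Cauchy–Schwarz gives
$$\sum_e\mathrm{ch}_e(\mathbb E\xi_e^2+\chi_e^2)\le32\gamma^2\nu.$$
Sum (9) over $e$ and use $\lambda\gamma=10^{-3}$. With $\vartheta=1/(2000\sqrt N)$,
$$
\mathbb E\big[\Psi^+\mathbf 1\{\|\xi\|_\infty\le9\gamma\}\big]\le\Psi-\lambda\gamma\big(\nu/2-\sqrt N\big)\le(1-\vartheta)\Psi+2\vartheta N.\tag{10}
$$

List the states in order, including those just after a change of $\mu$. Let $\Psi_t$ be the potential of state $t$ if all earlier states are good and none of the high-probability events has failed so far. Otherwise let $\Psi_t=0$.

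A change of $\mu$ multiplies $\Psi$ by at most $\exp(1)$. If $\mathbb E\Psi_t\le4N$ before a phase, then (10) gives $\mathbb E\Psi_t\le11N$ throughout the phase. At its end, $\mathbb E\Psi_t\le11\exp(-2)N+2N\le4N$. By induction, $\mathbb E\Psi_t\le11N$ for all $t$.

A state with $\|v\|_\infty>\beta$ has $\Psi\ge\Gamma/2$. There are $O(\sqrt N\log^5\Gamma)$ states. Markov's inequality and a union bound show that, with high probability, all of them are good.

### Step 5: The output

At termination, $\hat x$ is feasible for the extended program and has duality gap $\hat x^\top s\le\delta/2$. Its cost is therefore at most $\mathrm{OPT}+\delta/2\le K^2+1$. The penalty costs are positive, so the original coordinates also cost at most $\mathrm{OPT}+\delta/2$.

Those coordinates cost at least $-K^2$, so the total penalty is at most $3K^2$. Since $x^\circ_{j,\pm}\le3K^2$, each penalty coefficient is at least $\mu^\circ/(3K^2)\ge6K^2/\delta$. The penalty variables thus sum to at most $\delta/2$, which bounds the $\ell_1$ violation of the original constraints.

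Richardson iteration, preconditioned by the last solver, computes $\hat x$ to accuracy $\Gamma^{-2}$ with $O(\log\Gamma)$ exact products with $H$. Each costs $O(Nk)$. The result is positive, and the approximation adds less than $\delta/2$ to either error.

### Step 6: Running time

Store $x,y,\bar s,r$, the vector $\sum_ex_e\sinh(\lambda\bar v_e)A_e^\top$, the scalar $\|\cosh(\lambda\bar v)\|^2$, and a sum tree for the values $|\sinh(\lambda\bar v_e)|$. Every row of $A$ has $O(k)$ nonzeros. Rebuilding these objects at the start of a phase costs $\widetilde O(Nk)$, and changing one coordinate costs $\widetilde O(k)$. They give $M^\top g$ in time $O(d)$.

Independent Poisson counts add. So lines (b) and (d) need only the following samples:

- queries to Lemma 4 with the vectors $\sqrt2\,h_j$ and $(\Lambda\sqrt N)^{1/2}h/\gamma$, which are admissible by (6) and (7);
- $\widetilde O(\sqrt N)$ draws from the uniform distribution and from the sum tree.

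With high probability $\widetilde O(d)$ rows are sampled. At each of them, $\tau_e,p_e,\zeta_e$ and $s_e$ can be evaluated in time $\widetilde O(k)$. Restart Lemma 5 in every phase. The total time is
$$\widetilde O(Nk+k^{2.4}+\sqrt N\,dk)=\widetilde O(kd\sqrt N).$$
We abort any run that exceeds this bound. ∎

## Proof of Lemma 4

Put $\rho=9\Lambda d$. The $O(d)$ unit rows are sampled directly, so we consider only the other rows.

It suffices to generate independent Poisson *proposals* with computable intensities $q_e\ge(Mh)_e^2$ such that $\sum_eq_e=\widetilde O(\rho)$. Keeping each proposal with probability $(Mh)_e^2/q_e$ then gives exactly the required law. Evaluating $(Mh)_e$ costs $O(k)$.

### Sketch trees

Place the rows $F_e$ of a matrix $F$ at the leaves of a tree of bounded degree and depth $O(\log N)$. Draw independent vectors $\omega_e\sim\mathcal N(0,I_\Lambda/\Lambda)$. At each node, store $\sum\omega_eF_e$, summed over the leaves below it.

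Suppose that $Fz$ is independent of the $\omega_e$. With high probability, at every node, the squared norm of the stored matrix times $z$ is within a factor $\exp(\pm\beta)$ of the corresponding sum $\sum(Fz)_e^2$. Walk down from the root, choosing children in proportion to these estimates. Since $\beta\log N$ is small, the walk ends at $e$ with probability
$$\pi_e\ge(Fz)_e^2/(2\|Fz\|^2).$$
The value $\pi_e$ can be computed along the path to $e$. If $\|Fz\|^2\le\rho'$, then $\operatorname{Poi}(2\rho')$ walks give proposals with intensities $2\rho'\pi_e\ge(Fz)_e^2$. If the root estimate is zero, we make no proposals.

### The case $k\ge\sqrt d$

Take $F=M$ and $z=h$. Arrange the edges in a quadtree by repeatedly halving the index range of each endpoint. A node of depth $j$ then involves $O(d2^{-j}+k)$ columns. Rows with zero $B$-part go in a separate balanced subtree, whose nodes involve $k$ columns. We store only the nodes and columns that occur. Preprocessing takes $\widetilde O(Nk)$ time, and an update takes $\widetilde O(k)$.

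During a query, evaluate each needed node once. The work at depth $j$ is
$$\widetilde O\big(\min\{4^j,\rho\}(d2^{-j}+k)\big)=\widetilde O(d\sqrt\rho+\rho k)=\widetilde O(dk).$$

### The case $k<\sqrt d$

**Reduction to deletions.** Group the rows into classes $x_e\in(w/2,w]$, where $w$ is a power of two. Treat an update as a deletion followed by an insertion. Each class has a slot for its initial rows and further slots $0,1,2,\dots$. At the $i$th insertion into a class, let $2^j$ be the largest power of two dividing $i$. Move the new row and the surviving rows of slots $0,\dots,j-1$ into slot $j$, and rebuild that slot.

There are $\widetilde O(1)$ slots, and each inserted row takes part in $\widetilde O(1)$ builds. Between builds, a slot only loses rows. It remains to handle one slot, with current row set $E$ and initial size $N_E$. We may spend $\widetilde O(N_Ek)$ over its lifetime, plus $\widetilde O(dk)$ per query.

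For a query $h$, write $wh=(u,\alpha)$. The unit rows give $\|h\|\le\Gamma\|Mh\|$, and $w\le2\Gamma$. Hence
$$
\|B_Eu+C_E\alpha\|^2\le4\rho,\qquad\Gamma^{-4}\|\alpha\|^2\le4\rho.\tag{11}
$$
Since $x_e\le w$, it suffices to dominate $(Bu+C\alpha)_e^2$ for $e\in E$.

**The graph part.** Each slot keeps one copy of (T4) on $d$ vertices, to which all changes of its edge set are passed. For a piece $X$, let $\bar u_X$ be the degree-weighted mean of $u$ on $X$. Define a linear map $D$ with $\widetilde O(d)$ rows by
$$(Du)_{X,i}=\sqrt{2\deg_X(i)}\,(u_i-\bar u_X).$$
It can be applied in time $\widetilde O(d)$.

Generate pairs $(X,i)$ with Poisson intensities $(Du)_{X,i}^2$. For each, propose a uniformly random edge of $X$ at $i$. An edge $e=ij$ of $X$ receives intensity
$$2(u_i-\bar u_X)^2+2(u_j-\bar u_X)^2\ge(Bu)_e^2,$$
and the total intensity is $\|Du\|^2$. By Cheeger's inequality, for a known $\kappa=\widetilde O(1)$ and every $u$,
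$$
\|B_Eu\|^2\le\|Du\|^2\le\kappa\|B_Eu\|^2.\tag{12}
$$

**The cache.** The slot keeps a matrix $Y$ whose columns are past vectors $u$. It is empty after each build. On a query, find $z$ that minimizes $\|D(u-Yz)\|^2$ within a factor two, and test whether
$$
\|D(u-Yz)\|^2\le80\kappa\rho.\tag{13}
$$
If the test fails, append $u$ to $Y$ and take $z$ to be the last coordinate vector. Then (13) holds.

We claim that at most $5k\log_2\Gamma$ columns are ever appended. Consider the quadratic form on $\mathbb R^k$
$$S(\alpha')=\min_{z'}\|B_EYz'+C_E\alpha'\|^2+\Gamma^{-4}\|\alpha'\|^2.$$
Its eigenvalues lie in $[\Gamma^{-4},\Gamma]$. Deleting a row or appending a column can only decrease it in the semidefinite order.

Suppose that $S(\alpha)\le16\rho$, with minimizer $z'$. By (11),
$$\|B_E(u-Yz')\|^2\le2\cdot4\rho+2\cdot16\rho=40\rho,$$
so the test succeeds by (12). A failed test therefore implies $S(\alpha)>16\rho$. After $u$ is appended, (11) gives $S(\alpha)\le8\rho$. Relative to the old form, the new one has all eigenvalues at most $1$ and some eigenvalue at most $1/2$. Thus $\det S$ at least halves, which proves the claim.

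Forming $DY$ now costs $\widetilde O(dk)$. Apply (T2) with small constant accuracy to $[DY\ \ Du]$, and solve the sketched least-squares problem by elimination. This finds $z$ in time $\widetilde O(dk+k^3)=\widetilde O(dk)$.

**The proposals.** Keep a balanced sketch tree for $F=[B_EY\ \ C_E]$, which has $\widetilde O(k)$ columns. A deletion or a walk costs $\widetilde O(k)$, and appending a column costs $\widetilde O(N_E)$. The lifetime maintenance cost is therefore $\widetilde O(N_Ek)$.

With $u'=u-Yz$, we have
$$B_Eu+C_E\alpha=B_Eu'+F\binom z\alpha.$$
By (11)–(13), $\|Du'\|^2\le80\kappa\rho$, and the last term has squared norm at most $(8+160\kappa)\rho$. Generate graph proposals for $u'$ and tree proposals for $(z,\alpha)$, each at twice its intensity. As $(a+b)^2\le2a^2+2b^2$, the combined intensity dominates the target. Its total is $\widetilde O(\rho)$, and it can be evaluated at any proposed row in time $\widetilde O(k)$.

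### Adaptivity

Consider an ideal experiment in which the user receives exact samples from separate randomness, while the data structure runs alongside. The operations, the decompositions, the caches and the vectors $z$ are then independent of the tree vectors $\omega_e$. Hence, with high probability, all tree estimates are accurate and all proposal intensities dominate their targets.

In the real experiment, whenever domination holds, the answer has exactly the target law conditional on the entire internal state. The two experiments can thus be coupled to agree until the first failure of domination. ∎

## Proof of Lemma 5

### Eliminating the graph block

Fix a time, and write $\widetilde M=[\widetilde B\ \ \widetilde C]$ and $\widetilde H=\widetilde M^\top\widetilde M$. Because of the unit rows, the eigenvalues of $\widetilde H$ lie in $[\Gamma^{-3},\Gamma^4]$. The matrix $\mathcal L=\widetilde B^\top\widetilde B$ is positive definite and diagonally dominant. Use (T1) to obtain $\mathcal S\approx_{\Gamma^{-5}}\mathcal L^{-1}$, and compute
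$$W=\mathcal S\widetilde B^\top\widetilde C,\qquad E=\widetilde C-\widetilde BW$$
in time $\widetilde O(dk)$.

The projection of $E\alpha$ onto the range of $\widetilde B$ is $\widetilde B(\mathcal L^{-1}-\mathcal S)\widetilde B^\top\widetilde C\alpha$, which has norm at most $2\Gamma^{-3}\|\alpha\|$. On the other hand, $\|E\alpha\|=\|\widetilde M(-W\alpha,\alpha)\|\ge\Gamma^{-3/2}\|\alpha\|$. Therefore, as quadratic forms,
$$
\|\widetilde M(u,\alpha)\|^2\approx_\beta\|\widetilde B(u+W\alpha)\|^2+\|E\alpha\|^2.\tag{14}
$$
Apply (T2) to $E$, and let $S_t=\widetilde E^\top\widetilde E$. We keep this $k\times k$ matrix in factored form.

Suppose that we have a $k\times k$ matrix $V_t$ with $V_tV_t^\top\approx_1S_t^{-1}$. By (14), the operator
$$\begin{pmatrix}I&-W\\0&I\end{pmatrix}\begin{pmatrix}\mathcal S&0\\0&V_tV_t^\top\end{pmatrix}\begin{pmatrix}I&0\\-W^\top&I\end{pmatrix}$$
approximates $\widetilde H^{-1}$ within a constant factor and can be applied in time $\widetilde O(dk)$. Then $O(\log(1/\beta))$ preconditioned Richardson steps define a symmetric operator $P\approx_\beta\widetilde H^{-1}$, which is a solver. It remains to maintain $V_t$.

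### Stability of the Schur complement

Let $H_t=A^\top\operatorname{diag}(x^{(t)})^2A$. For a positive definite $H$, let $\operatorname{Sc}(H)$ be the inverse of the lower right $k\times k$ block of $H^{-1}$. Its quadratic form is the minimum over $u$ of $\|(u,\alpha)\|_H^2$. Thus (14) gives $S_t\approx_{3\beta}\operatorname{Sc}(H_t)$.

The map $\operatorname{Sc}$ preserves spectral approximation. It also does not increase the rank of a difference, because $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.

Change $x^{(t-j)}$ to agree with $x^{(t)}$ on the at most $j^2$ exceptional coordinates. The resulting Gram matrix $H'$ satisfies $H'\approx_{6\beta}H_t$ and $\operatorname{rank}(H'-H_{t-j})\le j^2$. Together with the first hypothesis, this yields
$$
S_t\approx_{12\beta}S_{t-1},\qquad S_t\approx_{12\beta}S_{t-j}\ \text{ on a subspace of codimension at most }j^2.\tag{15}
$$

### The update

At $t=0$, compute $V_0$ with $V_0^\top S_0V_0=I$. For $t\ge1$, let $2^i$ be the largest power of two dividing $t$. Call $i$ the *level* of $t$, and put $k_i=6\cdot5^i$. If $2k_i>k$, compute $V_t$ exactly in the same way.

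Otherwise, apply (T3) with block size $k_i$ to the implicit matrix
$$J=V_{t-1}^\top S_tV_{t-1}-I.$$
With the resulting projector $Q$, set $\widehat J=J-(I-Q)J(I-Q)$. This symmetric matrix is supported on the sum of the ranges of $Q$ and $JQ$, which has dimension at most $2k_i$. It satisfies
$$
\|J-\widehat J\|\le(1+\beta)\,\sigma_{k_i+1}(J),\qquad\|\widehat J\|\le2\|J\|.\tag{16}
$$
We show below that $\|J\|$ is small, so $I+\widehat J$ is positive definite. A Cholesky factorization on the supporting subspace gives $F$ with $F^\top(I+\widehat J)F=I$, equal to the identity on the orthogonal complement. Set $V_t=V_{t-1}F$.

### Accuracy

Let $\widehat S_t=(V_tV_t^\top)^{-1}$, and let $\mathrm{err}_t$ be the least number with $S_t\approx_{\mathrm{err}_t}\widehat S_t$. It is zero after an exact computation. Put $b=\lceil\log_2(T+1)\rceil$. We prove by induction that $\mathrm{err}_t\le24b\beta$.

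Consider a low-rank update of level $i$. The induction hypothesis and (15) give $\|J\|=O(b\beta)$. We have
$$\widehat S_t=V_{t-1}^{-\top}(I+\widehat J)V_{t-1}^{-1}.$$
The quadratic form of $\widehat J$ vanishes on $\ker Q$. So the forms $\widehat S_t$ and $\widehat S_{t-1}$ agree on a subspace of codimension at most $k_i$.

Strictly between $t-2^i$ and $t$, there are $2^{i-1-i'}$ times of each level $i'<i$, and all of them are low-rank updates. Hence the forms $\widehat S_{t-1}$ and $\widehat S_{t-2^i}$ agree on a subspace of codimension at most
$$\sum_{i'<i}2^{i-1-i'}k_{i'}\le k_i/3.$$
Intersect it with the subspace in (15) for $j=2^i$. The intersection has codimension at most $k_i/3+4^i\le k_i/2$. On it,
$$S_t\approx_a\widehat S_{t-1},\qquad a=\mathrm{err}_{t-2^i}+12\beta.$$
By the Courant–Fischer theorem, at most $k_i/2$ eigenvalues of $I+J$ exceed $\exp(a)$, and at most $k_i/2$ are below $\exp(-a)$. Thus $\sigma_{k_i+1}(J)\le\exp(a)-1$. Now (16) gives
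$$\mathrm{err}_t\le\big(1+O(b\beta)\big)\big(\mathrm{err}_{t-2^i}+12\beta\big).$$

Passing from $t$ to $t-2^i$ removes one nonzero binary digit, so this recursion has depth at most $b$. Since $b^2\beta=O(1/\log\Gamma)$,
$$\mathrm{err}_t\le12b\beta\,\big(1+O(b\beta)\big)^b\le24b\beta<1.$$
This completes the induction. Every call to (T1)–(T3) uses fresh randomness, so the inputs may be chosen adaptively.

### Running time

By (T5) and block multiplication, an update of level $i$ costs $\widetilde O(k^2k_i^{0.4})$. This also covers an exact computation, where $k<2k_i$. Since $5^{0.4}<2$, the cost is $\widetilde O(k^22^i)$. Level $i$ occurs at most $T/2^i$ times, and there are at most $b$ levels. Adding the initial factorization and the work on the graph block gives $\widetilde O((T+1)dk+k^{2.4})$. ∎
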